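# TESTING AGAINST DUST: IDENTITY TESTING UP TO RELABELING FOR MULTISCALE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Instance-optimal identity testing assumes that the null names the probability of every symbol. A rank–frequency law such as Zipf's only lists the probabilities. We study testing such a list $q$, of any finite length, against all distributions on a countable alphabet. Our bounds use one convex program, the *dust capacity* $\Lambda_n(q)$. It is the largest mass that can be put on infinitesimal symbols without visibly changing the collision counts of $n$ samples. Up to a universal factor in $n$, the smallest testable radius is

$$\Lambda_n(q)\pm O\big(\gamma(q)+n^{-1/4}\big),$$

where $\gamma(q)$ is the largest mass carried by probabilities within a factor $e$ of each other. The radius is therefore asymptotically exact whenever $\gamma(q)\to0$ and $n\to\infty$. For every other $q$, the same program gives the sample complexity up to a change of accuracy and a factor that depend only on the accuracy.

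At a fixed radius $\varepsilon\in(0,1)$, the harmonic law on $k$ symbols needs $\Theta(k^{1-\varepsilon})$ samples. Rounding it to a dyadic staircase saves a factor $\exp(\Theta(\sqrt{\log k}))$. For blocks of length $m$ from a memoryless source with entropy $H$, varentropy $V>0$ and lattice span $h$, the logarithm of the sample complexity is

$$mH+\sqrt m\Big(\sqrt V\,\Phi^{-1}(1-\varepsilon)-\sqrt{hH/2}\Big)+o(\sqrt m).$$

The main step is a moment inequality: a polynomial that rules out dust rules out every other alternative at nearly the same radius.

## 1 INTRODUCTION

In identity testing, samples from an unknown distribution $p$ are compared with a known null $q$. Valiant & Valiant (2017) described the cost for each $q$, up to a constant rescaling of the radius. This rescaling matters when the mass of $q$ is spread over many scales. For the harmonic law $q_i=1/(iH_k)$, where $H_k=\sum_{i\le k}1/i$, it changes the exponent of $k$ (Canonne, 2024). Dewasurendra (2026) found the exact rate for every null within a constant factor of the harmonic law. The problem has since been solved for all nulls; see Zhang (2026) and the manuscripts discussed there.

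These testers are told which symbol has which rank. Zipf's law makes no such claim. It says that the probabilities are harmonic *in some order*. The same issue arises whenever symbols are hashed, enciphered or anonymous. The null is then the set of all relabelings of $q$.

Losing the labels changes what makes an instance hard. Light symbols are seen only through collision counts, to which heavier symbols also contribute. Whether those contributions can be cancelled depends on the arithmetic of the list $q$. Two nulls that agree within a factor of two can have sample complexities whose ratio exceeds every power of $\log k$.

We show that one kind of alternative explains the difficulty for multiscale nulls. It turns as much mass as possible into *dust*, meaning symbols too light ever to repeat, and rearranges the rest to conceal the change.

**Contributions.**

1. For every finitely supported null, we determine the testing radius within an additive $O(\gamma(q)+n^{-1/4})$, losing only a universal factor in the sample size. The radius is not rescaled. A second theorem gives coarser bounds that do not involve $\gamma(q)$.
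2. We prove a dust inequality. It bounds the distance between two measures with close moments by the cost of one nonnegative polynomial, with leading constant one.
3. We construct a thin-and-replant prior. It turns approximate moment matching into a lower bound against the exact null, with no logarithmic loss and no restriction on heavy symbols.
4. We evaluate the answer for the harmonic law, its dyadic rounding, and all finite memoryless sources of positive varentropy. For sources, the lattice span enters at the same order as the Gaussian term.

## 2 RELATED WORK

**Instance-optimal testing.** The results above concern labeled nulls. Canonne & Wimmer (2021) test equality under the promise that $p$ is a relabeling of $q$, whereas we must accept all relabelings. Blanc et al. (2025) obtain optimality with respect to the unknown distribution when the null is uniform.

**Testing without labels.** The closest problem statement is that of Gao (2018), who tests equality up to permutation with symmetric polynomials. Batu & Canonne (2017) test uniformity on an unknown support. That label-invariant testers need only the fingerprint is due to Batu et al. (2013). Valiant (2011) gave a canonical tester for continuous symmetric properties and proved lower bounds by Poisson approximation of the fingerprint. Chakraborty et al. (2022) compare tolerant and non-tolerant testing of such properties. We know of no earlier instance-wise formula for the radius of our problem.

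**Polynomial methods.** The sorted distribution can be learned down to probabilities of order $1/(n\log n)$ (Valiant & Valiant, 2016; Han et al., 2018). The harmonic rate below corresponds to that resolution, while lattice nulls can be tested far beneath it. Duality between estimators and moment-matching priors appears in Valiant & Valiant (2011) and Wu & Yang (2019). Our head statistic is of the minimum-distance type used by Han & Shiragur (2021). The dust capacity is a regularized Christoffel function at the origin, and its noiseless version is classical (Karlin & Studden, 1966). The notion of dust comes from exchangeable partitions (Kingman, 1978).

**Thinning.** Dewasurendra (2026) deletes tail symbols at a graded rate and inflates the survivors. We borrow the idea of graded deletion. We restore the deleted mass with new symbols, chosen to match many moments.

Table 1: Two Zipfian nulls at fixed $\varepsilon\le1/3$. The labeled rates are from Dewasurendra (2026).

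| Null | With labels | Up to relabeling (Corollary 1) |
|---|---|---|
| Harmonic | $\Theta(k^{(1-\varepsilon)/2}\log k)$ | $\Theta(k^{1-\varepsilon})$ |
| Dyadic staircase | $\Theta(k^{(1-\varepsilon)/2}\log k)$ | $k^{1-\varepsilon}e^{-\Theta(\sqrt{\log k})}$ |

## 3 SETUP AND MAIN RESULTS

Distributions are on $\mathbb N$, and the null $q$ has finite support. Logarithms are natural. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are universal unless stated otherwise. We write $\sigma(f)=\int f\,d\sigma$.

Let $p^\downarrow$ list the probabilities of $p$ in nonincreasing order. The total variation distance up to relabeling is

$$d(p,q)=\frac12\sum_i|p^\downarrow_i-q^\downarrow_i|.$$

Let $N^\circ(q,\varepsilon)$ be the least number of samples with which a test can accept every relabeling of $q$ and reject every $p$ with $d(p,q)>\varepsilon$, each with probability at least $2/3$. Define the tail mass and the scale concentration by

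$$q_\le(x)=\sum_{i:\,q_i\le x}q_i,\qquad \gamma(q)=\sup_{x>0}\sum_{i:\,x\le q_i\le ex}q_i .$$

For an integer $n\ge3$, put $\lambda_i=nq_i$, $D=2\lceil\log n\rceil$, and

$$\pi_j=\sum_iq_i\,e^{-\lambda_i}\frac{\lambda_i^j}{j!},\qquad \tau_j=j!\left(\sqrt{\frac{\pi_j}{n}}+\frac1n\right).$$

Call a real polynomial $R(\lambda)=\sum_{j\le D}r_j\lambda^j$ *admissible* if $R(0)=1$ and $R\ge0$ on $[0,\infty)$. The **dust capacity** is

$$\Lambda_n(q)=\min_{R\text{ admissible}}\Big\{\sum_iq_ie^{-\lambda_i}R(\lambda_i)+\sum_{j\le D}|r_j|\tau_j\Big\}.\tag{1}$$

This is a semidefinite program with matrices of order $O(\log n)$. Its dual maximizes the mass at zero subject to approximate moment constraints (Appendix D). We always have $1/n\le\Lambda_n(q)\le2$.

**Theorem 1 (The radius is the dust capacity).** *There is a universal $C$ such that, for every finitely supported $q$, every $n\ge3$ and every $\varepsilon>0$:*

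*(a) if $\varepsilon\le\Lambda_n(q)-Cn^{-1/2}$, then $N^\circ(q,\varepsilon)\ge n/C$;*

*(b) if $\varepsilon\ge\Lambda_n(q)+C(\gamma(q)+n^{-1/4})$, then $N^\circ(q,\varepsilon)\le Cn$.*

To read this as a sample complexity, let $M_q(\varepsilon)=\min\{n\ge3:\Lambda_n(q)\le\varepsilon\}$ and $\gamma=\gamma(q)$. Apply the theorem at $M_q(\varepsilon)$ and at $M_q(\varepsilon)-1$. If $\varepsilon>C\gamma$ and $M_q(\varepsilon)\ge4\gamma^{-4}$, we obtain

$$N^\circ(q,\varepsilon+C\gamma)\lesssim M_q(\varepsilon)\lesssim N^\circ(q,\varepsilon-C\gamma).$$

Every fixed Zipf envelope has $\gamma=O(1/\log k)$. The next theorem also applies when some scales are heavy.

**Theorem 2 (Arbitrary scale concentration).** *There is a universal $C$ with the following property. Let $0<\eta\le1/2$, $L_\eta=\exp(C\eta^{-1}\log^2(2/\eta))$ and $n\ge L_\eta$. Every finitely supported $q$ satisfies $N^\circ(q,\varepsilon)\le Cn/\eta^2$ in each of these cases:*

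*(i) $\Lambda_n(q)\le1/L_\eta$ and $\varepsilon\ge\eta$;*

*(ii) for some $x>0$, $\Lambda_n(q)\le q_\le(x/L_\eta)-\eta$ and $\varepsilon\ge q_\le(x)+\eta$.*

Case (ii) shows that only the mass near the $\varepsilon$-tail quantile needs to be spread out. Case (i) and Theorem 1(a) give, for every $q$ and every $\varepsilon\le1/2$,

$$c\,M_q(2\varepsilon)-C\varepsilon^{-2}\le N^\circ(q,\varepsilon)\le C\varepsilon^{-2}M_q(1/L_\varepsilon).$$

Thus a family of nulls is testable at a given rate for every fixed accuracy exactly when $M_q$ has that rate for every fixed accuracy.

**Corollary 1 (Zipf's law with unknown ranks).** *Fix $\varepsilon\in(0,1)$ and let $k\to\infty$.*

*(a) For $q_i=1/(iH_k)$ on $[k]$, $\ N^\circ(q,\varepsilon)=\Theta_\varepsilon(k^{1-\varepsilon})$.*

*(b) For $q_i=2^{-\lfloor\log_2i\rfloor}/m$ on $[k]$, with $k=2^m-1$,*

$$\log N^\circ(q,\varepsilon)=(1-\varepsilon)\log k-(1+o(1))\sqrt{\tfrac12(1-\varepsilon)(\log2)\log k}.$$

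For a distribution $\xi$ on a finite alphabet and $X\sim\xi$, let $H$ and $V$ be the mean and variance of $-\log\xi(X)$. Let $h$ be the largest spacing of an arithmetic progression that contains all its values, with $h=0$ if there is none. Let $\Phi$ be the standard normal distribution function.

**Corollary 2 (Memoryless sources).** *Fix $\xi$ with $V>0$, and fix $\varepsilon\in(0,1)$. As $m\to\infty$,*

$$\log N^\circ(\xi^{\otimes m},\varepsilon)=mH+\sqrt m\Big(\sqrt V\,\Phi^{-1}(1-\varepsilon)-\sqrt{hH/2}\Big)+o(\sqrt m).$$

In the corresponding expansion for source coding (Strassen, 1962), the $\sqrt m$ term does not depend on the span.

## 4 THE FINGERPRINT UPPER BOUND

Fix $K=e^{20}$ and a parameter $b\ge1$. The tester draws two Poissonized batches and accepts if both tests below pass. It does not solve (1).

**Collision test.** In a batch of mean size $Kn$, let $F_j$ be the number of symbols seen exactly $j$ times. The sequence $(F_j)_{j\ge1}$ is the *fingerprint*. Require

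$$\big|\sqrt{F_j}-\sqrt{\mathbb E_qF_j}\big|\le10j\qquad(j\ge1).$$

**Head test.** In a batch of mean size $M=bKn$, let $A_j$ be the number of symbols seen more than $j$ times. For a large constant $C_0$, require

$$\sum_{j\ge0}|A_j-\mathbb E_qA_j|\le C_0M^{3/4}.$$

To analyze the tester, we express the distance through the probability measures $\mu_p=\sum_ip_i\delta_{np_i}$ on $(0,n]$. Let $\mathcal U$ be the set of functions $u:(0,\infty)\to[0,1]$ that are 1-Lipschitz in $\log\lambda$. With $a_p(x)=\#\{i:p_i>x\}$, we have $d(p,q)=\int_0^\infty(a_q-a_p)_+\,dx$. Put $f(x)=\int_0^x\mathbf 1\{a_q>a_p\}$ and $u(nx)=f(x)/x$. Then $u\in\mathcal U$ and

$$d(p,q)=\sum_if(q_i)-\sum_if(p_i)=\mu_q(u)-\mu_p(u).\tag{2}$$

Split off the light parts $\sigma=e^{-K\lambda}\mu_q$ and $\nu=e^{-K\lambda}\mu_p$.

**Lemma 1 (What acceptance implies).** *The tester accepts each relabeling of $q$ with probability at least $0.95$. If it accepts $p$ with probability above $0.05$, then*

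$$\Big|\int\lambda^j\,d(\nu-\sigma)\Big|\le e^{-7j}\tau_j\qquad(0\le j\le D),\tag{3}$$

*and every $u\in\mathcal U$ satisfies*

$$\Big|\int u\,(1-e^{-K\lambda})\,d(\mu_q-\mu_p)\Big|\lesssim n^{-1/4}+b^{-1/2}.\tag{4}$$

*When $b=1$, the term $b^{-1/2}$ may be replaced by $\gamma(q)$.*

The proof is in Appendix C. It remains to bound $\sigma(u)-\nu(u)$. This is the main step, since $u$ may oscillate at every scale while (1) only concerns mass at zero.

**Lemma 2 (Dust inequality).** *Let $\sigma,\nu$ be measures on a bounded subset of $(0,\infty)$, each of mass at most one. Suppose (3) holds for a positive log-convex sequence $(\tau_j)$ with $\tau_0\le1$. Let $R$ be admissible, let $\Lambda=\sigma(R)+\sum_j|r_j|\tau_j$, and let $u\in\mathcal U$.*

*(a) If $\sigma([x,ex])\le\gamma$ for all $x>0$, then*

$$\sigma(u)-\nu(u)\le\Lambda+C(\gamma+D\tau_0).$$

*(b) Let $\Lambda\le1$, $0<\eta\le1/2$ and $L=\exp(C\eta^{-1}\log^2(2/\eta))$. There is $y\in(0,\infty]$ such that $(1-\eta)\,\sigma((0,y])\le\Lambda$ and*

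$$\sigma(u)-\nu(u)\le\sigma\big((0,y\sqrt{L\Lambda}]\big)+C(\eta+D\tau_0).$$

Appendices A and B prove the lemma. In outline, the mass below the scale at which $R$ can first become small is charged to $\Lambda$. Above that scale there are two cases. Where one monomial dominates $R$, both measures have little mass. Elsewhere the dominant degree increases, so $R$ has size at least $e^{c\ell^2}$ at the $\ell$-th such scale. This forces the Cauchy transform of $\nu-\sigma$ to be small, and the resulting discrepancies are summable.

**Proof of Theorem 1(b).** The moment sequence $j!\pi_j$ is log-convex, and so is $j!$. Sums, products and square roots preserve log-convexity, so $(\tau_j)$ is log-convex. Also $\tau_0\le1$ and $D\tau_0\lesssim n^{-1/4}$. Let $R$ attain (1). Since $\sigma\le e^{-\lambda}\mu_q$, Lemma 2 applies with $\Lambda\le\Lambda_n(q)$.

Take $b=1$. By (2), Lemma 1 and Lemma 2(a), every $p$ accepted with probability above $0.05$ has

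$$d(p,q)\le\Lambda_n(q)+C(\gamma(q)+n^{-1/4}).$$

By Markov's inequality, $\lceil100(1+b)Kn\rceil$ samples supply both batches with probability at least $0.99$. ∎

**Proof of Theorem 2.** Use Lemma 2(b) with $\eta'=c\eta$ for a small $c$, and take $b=\eta'^{-2}$. The constant in $L_\eta$ can be chosen so that $L\le L_\eta$ and $n^{-1/4}\le\eta'$.

In case (i), $L\Lambda\le1$. Hence $\sigma(u)-\nu(u)\le2\Lambda+C\eta'\lesssim\eta'$.

In case (ii), put $x'=nx/L_\eta$. If $Kx'\le\eta'$, then

$$(1-\eta')\sigma((0,x'])\ge q_\le(x/L_\eta)-2\eta'>\Lambda.$$

So $y<x'$, and $\sigma((0,y\sqrt{L\Lambda}])\le q_\le(x)$. If $Kx'>\eta'$, the total mass of $\sigma$ is at most $q_\le(x)+e^{-\eta'L_\eta}\le q_\le(x)+\eta'$. Either way, $\sigma(u)-\nu(u)\le q_\le(x)+C\eta'$.

Adding (4) and taking $c$ small proves both cases. ∎

## 5 THE THIN-AND-REPLANT LOWER BOUND

We prove Theorem 1(a). Since $\Lambda_n\le2$, its hypothesis forces $n$ to exceed a large constant. Duality supplies the measure that we plant.

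**Lemma 3 (Dual measure).** *For $n\ge16$, there is a finitely supported measure $\sigma'$ on $[0,\infty)$ with $\sigma'(\{0\})\ge\Lambda_n(q)$ such that $\pi'_j=\sigma'(\lambda^j)/j!$ satisfies*

$$\big|\sqrt{\pi'_j}-\sqrt{\pi_j}\big|\le C_1^{j+1}/\sqrt n\qquad(j\ge0),$$

*where $C_1\ge1$ is universal.*

The proof is in Appendix D. Fix a small universal $\rho>0$ and build a random measure $\tilde p$ by independent choices.

- Delete each symbol $i$ of $q$ with probability $w_i=e^{-(1-\rho)\lambda_i}$.
- For each atom $\lambda>0$ of $\sigma'$, plant a Poisson number of new symbols of mass $\lambda/n$. The mean of this number is $ne^{\rho\lambda}\sigma'(\{\lambda\})/\lambda$.
- Spread the mass $\sigma'(\{0\})$ evenly over $J$ further symbols. Here $J$ is arbitrarily large.

The alternative is $p=\tilde p/\|\tilde p\|_1$.

**The alternative is far.** The expected deleted mass is $\sum_j\rho^j\pi_j$, and the expected added mass is $\sum_j\rho^j\pi'_j$. By Lemma 3 they differ by $O(n^{-1/2})$. Moreover,

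$$\operatorname{Var}\|\tilde p\|_1\le\sum_iq_i^2w_i+\frac1n\sum_{j\ge0}(j+1)\rho^j\pi'_{j+1}\lesssim\frac1n .$$

So $\|\tilde p\|_1=1+O(n^{-1/2})$ with probability at least $0.99$. If $q$ has $k$ atoms, at most $k$ of the $J$ dust symbols can be matched to them. On this event, for large $J$,

$$d(p,q)\ge\Lambda_n(q)-O(n^{-1/2})>\varepsilon .$$

**The fingerprints are close.** Give each symbol of mass $x$ an independent $\mathrm{Poi}(\rho nx)$ count. Heavy symbols prevent a direct Poisson approximation of the fingerprint. We therefore reveal side information that has the same law under both hypotheses.

Independently give each original symbol $i$ a *type*. It has type $j\ge1$ with probability $2^{-j}e^{-\rho\lambda_i}$, and type $0$ otherwise. Put

$$\beta_{ij}=2^jw_i\frac{(\rho\lambda_i)^j}{j!}\le(4\rho)^j .$$

Generate the counts as follows.

- Under either hypothesis, a symbol of type $0$ has count zero with probability $w_i$. Otherwise its count is $\mathrm{Poi}(\rho\lambda_i)$ conditioned to be positive.
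- Under the null, a symbol of type $j\ge1$ has count $j$ with probability $\beta_{ij}$, and zero otherwise. Under the prior, its count is zero.

Averaging over the type gives $\mathrm{Poi}(\rho\lambda_i)$ under the null and $(1-w_i)\mathrm{Poi}(\rho\lambda_i)+w_i\delta_0$ under the prior, as required.

Reveal all types and all type-$0$ counts. Under the null, the rest of the fingerprint then has independent coordinates. Coordinate $j$ is a sum of independent Bernoulli variables with total mean $\Psi_j=\sum_{i\text{ of type }j}\beta_{ij}$, where

$$\mathbb E\Psi_j=\psi_j:=n\rho^j\pi_{j-1}/j,\qquad \operatorname{Var}\Psi_j\le(4\rho)^j\psi_j .$$

Under the prior, the rest comes from the new symbols. As $J\to\infty$, it converges in total variation to independent Poisson variables with means $\psi'_j=n\rho^j\pi'_{j-1}/j$.

We use two standard bounds. A sum of independent Bernoulli variables with means at most $\beta$ is within total variation $\beta$ of the Poisson law with the same mean (Barbour & Hall, 1984). The Hellinger bound gives $d_{\rm TV}(\mathrm{Poi}(x),\mathrm{Poi}(y))\le|\sqrt x-\sqrt y|$. Since $\mathbb E|\sqrt{\Psi_j}-\sqrt{\psi_j}|\le(\operatorname{Var}\Psi_j/\psi_j)^{1/2}$, the two fingerprint laws are within

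$$\sum_{j\ge1}\Big[(4\rho)^j+(4\rho)^{j/2}+(C_1\sqrt\rho)^j\Big]+o_J(1)\le0.02\tag{5}$$

for small $\rho$ and large $J$.

**Conclusion.** Suppose a test uses at most $\rho n/4$ samples. Choose a finite alphabet that contains the support of $q$ and, with probability $0.99$, that of $p$. Averaging the test over permutations of this alphabet makes it label-invariant. It can then be simulated from the Poissonized fingerprint whenever there are at least $\rho n/4$ observations. This happens with probability at least $0.99$ if the total mass is at least $1/2$. The acceptance probabilities under the two hypotheses would differ by at least $1/3-0.05$, contradicting (5). ∎

## 6 WHY THE LATTICE TERM APPEARS

A polynomial in (1) must fall from $R(0)=1$ and stay small on the atoms of the null. When these atoms are dense, it must stay small on an interval. A polynomial of degree $O(\log n)$ can do so only from $\lambda\approx1/\log n$ onward. This is the familiar resolution $1/(n\log n)$.

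When the atoms lie in a geometric progression of ratio $e^h$, the polynomial may be enormous between them. Put a double root at each level from $e^{-a}$ up to about one. The largest coefficient is then roughly $e^{a^2/h}$, and the noise is roughly $n^{-1/2}$. Their product is small as long as $a<\sqrt{h\log n/2}$. The resolution improves to

$$n^{-1}\exp\Big(-\sqrt{h\log n/2}\Big).$$

For a memoryless source, $\log n\approx mH$, which accounts for the term $\sqrt{hH/2}$. Appendix E proves these estimates and shows that no polynomial does better.

The double roots also explain why this gain is available to a tester. A nonnegative polynomial with a small estimated mean certifies that $p$ lies near its roots. The tester therefore needs no prior assumption that $p$ is a lattice distribution.

## 7 LIMITATIONS AND CONCLUSION

Theorem 1 does not give the exact radius for every null. If substantial mass lies within a bounded ratio of the tail quantile, only the coarser Theorem 2 applies. The term $n^{-1/4}$ also excludes very fine accuracies. The lower bounds use alternatives with larger support than the null. If $p$ is promised to lie on $[k]$, the upper bounds remain valid but need not be tight.

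For multiscale nulls on an open alphabet, testing up to relabeling reduces to excluding dust. Comparing the fingerprint with its expectation achieves this at the optimal rate. Unlike the labeled rate, the answer is not determined by a Zipf envelope.

## A PROPAGATION OF SMALLNESS

**Lemma 4.** *Let $R$ be a real polynomial with $\max_{|z|=1}|R(z)|\ge e^U$, where $U\ge0$. Let $g$ be analytic near the set $\{e^{t+i\theta}:|t|\le3,\ 0<\theta<\pi\}$, and suppose that on this set*

$$|g|\max\{1,|R|\}\le(\sin\theta)^{-2}.$$

*Then $|g(e^{t+i\theta})|\le C\theta^{-2}e^{-c\theta U}$ for $|t|\le1$ and $0<\theta\le\pi/8$.*

*Proof.* Work in the variable $t+i\theta$, on rectangles $|t|<3$, $\alpha<\theta<\beta$ of height between $1/2$ and $\pi$. The subharmonic function $\log|g|$ is at most the average of its boundary values under harmonic measure (Ransford, 1995).

We use the following standard estimate. Take a point with $|t|\le1$ at distance $\delta$ from the nearer horizontal side. Its harmonic measure has density at least $c\delta$ on the parts $|t|\le1$ of both horizontal sides. At the center this follows from positivity and continuity of the Poisson kernel. Harnack's inequality and Hopf's lemma extend it to the other points.

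Choose $\theta_0\in[0,\pi]$ with $|R(e^{i\theta_0})|\ge e^U$, and first suppose $\theta_0\le\pi/2$. Let

$$I(\alpha)=\int_{-1}^1\log^+|R(e^{t+i\alpha})|\,dt .$$

This function is even. The sub-mean inequality on the disc of radius $1/4$ about $i\theta_0$ therefore gives $\int_0^{\pi/2+1/4}I(\alpha)\,d\alpha\ge cU$.

For $0<\alpha\le\pi/2+1/4$, the rectangle $\alpha<\theta<7\pi/8$ gives

$$\log|g(e^{t+3\pi i/4})|\le C+2\log^+(1/\alpha)-cI(\alpha)\qquad(|t|\le1).$$

Averaging over $\alpha$ shows that $\log|g|\le C-cU$ on the segment $|t|\le1$, $\theta=3\pi/4$. If $\theta_0>\pi/2$, the mirror argument gives the same bound at $\theta=\pi/4$.

Now fix $\theta\le\pi/8$. Use the rectangle whose bottom is at $\theta/2$ and whose top contains the segment just found. On its boundary, $\log|g|\le C+2\log(1/\theta)$. On the segment this bound improves by $cU$, and the segment has harmonic measure at least $c\theta$. ∎

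## B THE DUST INEQUALITY

We prove Lemma 2. Put $\Delta=\nu-\sigma$, $\delta_j=\Delta(\lambda^j)$ and $\|R\|=\sum_j|r_j|\tau_j$. By (3), $\nu(R)\le\Lambda$.

### B.1 THE SCALES OF THE POLYNOMIAL

If $\deg R\le1$, then $R\ge1$ on $[0,\infty)$. Both claims are then immediate, with $y=\infty$.

Otherwise rescale $\lambda$, and the $\tau_j$ with it, so that $\max_{j\ge2}|r_j|=1$. The statement is invariant under this change. From $R(1/2)\ge0$ we get $r_1\ge-3$. Hence $R\ge1-3\lambda-2\lambda^2$ on $[0,1/2]$, and

$$R(\lambda)\ge\varphi(\lambda):=(1-4\lambda)_+\qquad(\lambda\ge0).\tag{6}$$

From now on we also view functions of $\lambda$ as functions of $t=\log\lambda$. As in Wiman–Valiron theory (Hayman, 1974), consider the logarithm of the maximal term,

$$T(t)=\max_j\{\log|r_j|+jt\}.$$

It is convex with integer slopes in $[0,D]$, and $T(t)\ge\max\{0,2t\}$. Cauchy's estimate gives $\max_{|z|=e^t}|R(z)|\ge e^{T(t)}$.

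Call an integer $s$ *quiet* if $T$ is affine on $[s-3,s+3]$, and *active* otherwise. Suppose $s$ is quiet with slope $j_0$, and $|t-s|\le1$. Comparing terms at $t\pm2$ gives $|r_j|e^{jt}\le e^{-2|j-j_0|}e^{T(t)}$. Therefore

$$|R(z)|\ge\tfrac12e^{T(t)}\ge\tfrac12e^{2t}\qquad(|z|=e^t).\tag{7}$$

Each breakpoint of $T$ makes at most six integers active, so there are at most $6D$ active integers. List those exceeding an integer $S\ge0$ as $s_1<s_2<\cdots$. Beyond $s_\ell+3$, and hence beyond $s_{\ell+3}$, the slope of $T$ is at least $\ell/6$. Together with $T(s_\ell)\ge2(S+\ell)$, this gives

$$T(s_\ell)\ge c(S+\ell^2).\tag{8}$$

### B.2 THE CAUCHY TRANSFORM

For $z=e^{t+i\theta}$ with $0<\theta<\pi$, let

$$G(z)=\int\frac{\lambda}{\lambda-z}\,d\Delta(\lambda).$$

We will use $|\lambda-z|\ge\max\{\lambda,|z|\}\sin\theta$.

Fix an integer $s$. Let $l_0$ minimize $\tau_le^{-(s+3)l}$ over $0\le l\le D$, and put

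$$G_s(z)=G(z)+\sum_{l=1}^{l_0}\delta_lz^{-l}.$$

The identity $\lambda(\lambda^j-z^j)/(\lambda-z)=\sum_{l=1}^j\lambda^lz^{j-l}$ gives

$$R(z)G_s(z)=\int\frac{\lambda R(\lambda)}{\lambda-z}\,d\Delta+\sum_jr_j\Big(\sum_{l=1}^{l_0}-\sum_{l=1}^{j}\Big)\delta_lz^{j-l}.$$

Every uncancelled index $l$ lies between $j$ and $l_0$. Log-convexity then gives $\tau_l\le\tau_je^{(s+3)(l-j)}$. If $|t-s|\le3$, it follows that

$$|\delta_lz^{j-l}|\le e^{-7l}\tau_j\,e^{(s+3-t)(l-j)}\le e^{-l}\tau_j .$$

Sum over $l\ge1$, and use the case $j=0$ for $G_s-G$. For $|t-s|\le3$ we obtain

$$|G_s-G|\le\tau_0,\qquad |RG_s|\le\|R\|+\frac1{\sin\theta}\int\min\Big\{1,\frac{\lambda}{|z|}\Big\}R\,d(\sigma+\nu).\tag{9}$$

### B.3 THE DISCREPANCY AT ONE SCALE

Put $m_s=\int e^{-|\log\lambda-s|}\,d(\sigma+\nu)$ and $\omega(U)=(\log U)^2/U$.

**Lemma 5.** *Let $\kappa,B>0$, and suppose $|G_s|\max\{1,|R|/\kappa\}\le B(\sin\theta)^{-2}$ for $|t-s|\le3$. Let $U_0\le U\le T(s)-\log\kappa$, where $U_0$ is a large universal constant. Every 2-Lipschitz function $v$ of $t$ supported in $[s-1,s+1]$ satisfies*

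$$|\Delta(v)|\lesssim\omega(U)\,m_s+BU^{-2}+\tau_0 .$$

*Proof.* Consider the probability density

$$K_\theta(t)=\frac{\sin\theta}{2(\pi-\theta)(\cosh t-\cos\theta)} .$$

Taking imaginary parts in the definition of $G$ gives

$$\operatorname{Im}G(e^{t+i\theta})=(\pi-\theta)\int K_\theta(t-\log\lambda)\,d\Delta(\lambda).\tag{10}$$

Let $\theta\le\pi/8$. Then $K_\theta(t)\lesssim\theta/(\theta^2+t^2)$, and $K_\theta(t)\lesssim\theta e^{-|t|}$ for $|t|\ge1$. Consequently,

$$|v-v*K_\theta|(t)\lesssim\theta\log(1/\theta)\,e^{-|t-s|}.$$

Bound $\Delta(v*K_\theta)$ by (10), (9) and Lemma 4, applied to $G_s(e^sz)/B$ and $R(e^sz)/\kappa$. This yields

$$|\Delta(v)|\lesssim\theta\log(1/\theta)\,m_s+B\theta^{-2}e^{-c\theta U}+\tau_0 .$$

Take $\theta=4\log U/(cU)$. ∎

We use the partition of unity $\chi_s(t)=(1-|t-s|)_+$, and write $\chi_{>S}=\sum_{s>S}\chi_s$. This function is zero for $t\le S$ and one for $t\ge S+1$.

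### B.4 PROOF OF PART (a)

Let $W$ be the supremum of $|\Delta(v)|$ over Lipschitz functions $v$ with $|v(t)|+|v'(t)|\le\min\{1,e^t\}$ almost everywhere. Then $W\le2$. Put

$$a=\Lambda-\sigma(\varphi),\qquad E=a+\gamma+W,\qquad\gamma'=\gamma+D\tau_0 .$$

By (6), $a=\sigma(R-\varphi)+\|R\|\ge\|R\|\ge\tau_0$.

**Step 1: a bound on the transform.** Both $1-\varphi$ and $\lambda\varphi$ are constant multiples of functions allowed in $W$. Hence

$$\nu(R-\varphi)\le a-\Delta(\varphi)\le a+\tau_0+CW,\qquad(\sigma+\nu)(\lambda\varphi)\lesssim\gamma+W .$$

It follows that

$$\|R\|+\int\min\{1,\lambda\}R\,d(\sigma+\nu)\lesssim E .\tag{11}$$

For $|z|\ge e^{-3}$, the kernel $\lambda/(\lambda-z)$ and its derivative in $\log\lambda$ are $O(\min\{1,\lambda\}/\sin^2\theta)$. So $|G(z)|\lesssim W/\sin^2\theta$. Combining this with (9) and (11) gives

$$|G_s|\max\{1,|R|\}\lesssim E/\sin^2\theta\qquad(s\ge0,\ |t-s|\le3).\tag{12}$$

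Let $g_s=|G_s(e^{s+i\pi/8})|$. Since $K_{\pi/8}(t)\asymp e^{-|t|}$ and $\sigma+\nu=2\sigma+\Delta$, equations (9) and (10) and Lemma 4 give

$$m_s\lesssim\gamma+\tau_0+g_s,\qquad g_s\lesssim Ee^{-cT(s)}\qquad(s\ge0).\tag{13}$$

**Step 2: summing over scales.** Let $v$ be 1-Lipschitz with $|v|\le1$, and let $S$ exceed a large constant. For quiet $s>S$, (7) and (11) give $|\Delta(v\chi_s)|\lesssim Ee^{-2s}$.

For the active integer $s_\ell$, apply Lemma 5 with $\kappa=1$ and $U=c(S+\ell^2)$. By (8), (12) and (13),

$$|\Delta(v\chi_{s_\ell})|\lesssim\gamma\,\omega(U)+EU^{-2}+\tau_0 .$$

The series $\sum_\ell\log^2(\ell+1)/\ell^2$ converges, and there are at most $6D$ active integers. Therefore

$$|\Delta(v\chi_{>S})|\lesssim\gamma'+E/S .\tag{14}$$

**Step 3: removing $W$.** Fix a large integer $S_0$, and then an integer $S_1$ that is large in terms of $S_0$. Some integer $S\in[S_0,S_1]$ satisfies $g_S\lesssim Ee^{-2S}$. Indeed, if one of these integers is quiet, this follows from (7) and (12). Otherwise (8) gives $T(S_1)\ge c(S_1-S_0)^2$, and (13) gives the claim for $S=S_1$.

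Let $v$ be allowed in $W$. Then $|v(1-\chi_{>S})|\lesssim e^Se^{-|t-S|}$. By (13),

$$|\Delta(v(1-\chi_{>S}))|\lesssim e^Sm_S\lesssim e^{S_1}\gamma'+e^{-S_0}E .$$

Adding (14) yields $W\le Ce^{S_1}\gamma'+CE/S_0$, where $C$ does not depend on $S_0$ or $S_1$. Taking $S_0\ge2C$ absorbs the occurrence of $W$ on the right. Thus $E\lesssim a+\gamma'$.

**Step 4: the leading constant.** Since $0\le u\le1$ and $\nu\ge0$, for every large $S$,

$$\begin{aligned}\sigma(u)-\nu(u)&\le\sigma(1-\chi_{>S})+|\Delta(u\chi_{>S})|\\&\le\sigma(\varphi)+C(S+1)\gamma+C\gamma'+C(a+\gamma')/S .\end{aligned}$$

Fix a constant $S\ge C$. The right side is at most $\sigma(\varphi)+a+O(\gamma')=\Lambda+O(\gamma')$. ∎

### B.5 PROOF OF PART (b)

We have $|G|\le2/\sin\theta$ and $(\sigma+\nu)(R)\le2\Lambda$. By (9), the first hypothesis of Lemma 5 holds for every integer $s$, with $\kappa=\Lambda$ and $B=3$.

Choose an integer $S$, possibly negative, so that $U=2S+\log(1/\Lambda)$ is within $2$ of $C'\eta^{-1}\log^2(2/\eta)$. For a large constant $C'$, we have $U\ge U_0$ and $\omega(U)\lesssim\eta$.

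By (7), the quiet $s>S$ contribute $O(\Lambda e^{-2S})=O(e^{-U})$ to $\sum_{s>S}|\Delta(u\chi_s)|$. For active $s>S$, apply Lemma 5 with $U+2(s-S)\le T(s)-\log\Lambda$. Since $\sum_sm_s\lesssim1$, these integers contribute $O(\omega(U)+D\tau_0)$. Hence

$$\sigma(u)-\nu(u)\le\sigma((0,e^{S+1}])+C(\eta+D\tau_0).$$

Take $y=\eta/4$. By (6), $(1-\eta)\sigma((0,y])\le\Lambda$. Finally, $e^{S+1}=e^{1+U/2}\sqrt\Lambda\le y\sqrt{L\Lambda}$. ∎

## C DETAILS OF THE UPPER BOUND

We prove Lemma 1.

**Concentration.** Under any $p$, the statistic $F_j$ is a sum of independent indicators. So $\mathbb E(\sqrt{F_j}-\sqrt{\mathbb EF_j})^2\le1$. All these deviations are at most $10j$, except with probability $\sum_j(10j)^{-2}<0.02$.

For the head test, $\operatorname{Var}A_j\le\mathbb EA_j\le M/(j+1)$. Let $J=\lceil\sqrt M\rceil$. The terms $j<J$ contribute at most $2\sqrt{MJ}$ to $\mathbb E\sum_j|A_j-\mathbb EA_j|$.

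Let $Z_i\sim\mathrm{Poi}(x_i)$ be the counts, where $x_i=Mp_i$, and let $Z_i'$ be independent copies. By symmetrization, the terms $j\ge J$ contribute at most

$$\sum_i\mathbb E\big|\max\{Z_i,J\}-\max\{Z_i',J\}\big| .$$

If $x_i\ge J/2$, the summand is at most $\sqrt{2x_i}\le2x_i/\sqrt J$. Otherwise it is at most $2\mathbb E(Z_i-J)_+\le4x_i/J$. The total is $O(M^{3/4})$.

For large $C_0$, both statistics therefore lie within their thresholds around their own means with probability at least $0.95$. This proves the claim about $q$. If $p$ is accepted with probability above $0.05$, some outcome is within the thresholds for both $p$ and $q$. Hence

$$\big|\sqrt{\mathbb E_pF_j}-\sqrt{\mathbb E_qF_j}\big|\le20j,\qquad\sum_j|\mathbb E_pA_j-\mathbb E_qA_j|\le2C_0M^{3/4}.\tag{15}$$

**The moments.** We have

$$\frac{(j+1)\,\mathbb E_pF_{j+1}}{Kn}=\frac{K^j}{j!}\,\nu(\lambda^j).$$

The same identity holds for $q$ and $\sigma$, and there both sides are at most $K^j\pi_j$. The first part of (15) gives

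$$|(\nu-\sigma)(\lambda^j)|\le400(j+1)^3K^{-(j+1)/2}\tau_j\le e^{-7j}\tau_j .$$

**The head.** Let $f$ be an $O(1)$-Lipschitz function on the nonnegative integers with $f(0)=0$. Then $\sum_if(Z_i)=\sum_j(f(j+1)-f(j))A_j$. The second part of (15) gives

$$\frac1M\Big|\mathbb E_p\sum_if(Z_i)-\mathbb E_q\sum_if(Z_i)\Big|\lesssim n^{-1/4}.\tag{16}$$

Put $g(x)=x\,u(nx/M)(1-e^{-x/b})$, with $g(0)=0$. The integral in (4) equals $M^{-1}\sum_i[g(Mq_i)-g(Mp_i)]$, and $|g'(x)|\le3\min\{1,x/b\}$. Let $f$ agree with $g$ on the integers, except that $f(1)=0$. For $Z\sim\mathrm{Poi}(x)$,

$$|\mathbb Ef(Z)-g(x)|\lesssim\min\Big\{\sqrt x,\ \frac{x+x^{3/2}}b\Big\}+\frac xb\lesssim\frac x{\sqrt b}.$$

Together with (16), this proves (4).

Now let $b=1$. The bias is $O(\min\{x^2,\sqrt x\})$, since both $\mathbb Ef(Z)$ and $g(x)$ are at most $x^2$. Summing over scales gives

$$\frac1M\sum_i\min\{(Mq_i)^2,\sqrt{Mq_i}\}\lesssim\gamma(q).$$

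To bound the same sum for $p$, apply (16) to $f_0(j)=\sqrt j\,\mathbf 1\{j\ge2\}$. Since $\mathbb Ef_0(Z)\asymp\min\{x^2,\sqrt x\}$, that sum is $O(\gamma(q)+n^{-1/4})$. ∎

## D DETAILS OF THE LOWER BOUND

We prove Lemma 3. Let $\mathcal C\subset\mathbb R^{D+1}$ be the closed convex cone generated by the vectors $(1,\lambda,\dots,\lambda^D)$ with $\lambda\ge0$. Let $\mathcal B=\{y:|y_j-j!\pi_j|\le\tau_j\}$ and $e_0=(1,0,\dots,0)$.

Suppose the compact set $\mathcal B-\Lambda_ne_0$ misses $\mathcal C$. Strict separation gives a polynomial $R\ge0$ on $[0,\infty)$ with

$$\sum_jr_j\,j!\pi_j+\sum_j|r_j|\tau_j<\Lambda_nR(0).$$

The left side is nonnegative, so $R(0)>0$. Then $R/R(0)$ contradicts (1).

Hence there is a finitely supported measure $\sigma'$ with $\sigma'(\{0\})\ge\Lambda_n$ and $|\pi'_j-\pi_j|\le2\tau_j/j!$ for $j\le D$. In particular $\pi'_0,\pi'_D\le2$.

Delete the part of $\sigma'$ above $B=e^2D$. For $j\le D/2$, this changes $\pi'_j$ by at most

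$$\frac{2\,D!}{j!\,B^{D-j}}\le2e^{-D}\le\frac1n .$$

So $|\pi'_j-\pi_j|\le3(\sqrt{\pi_j/n}+1/n)$, which implies $|\sqrt{\pi'_j}-\sqrt{\pi_j}|\le6/\sqrt n$.

For $j>D/2$, we have $n\le e^j$, $\pi_j\le1$, and $\pi'_j\le2B^j/j!\le2(2e^3)^j$. The claimed bound holds for these $j$ once $C_1$ is large. ∎

## E EVALUATING THE DUST CAPACITY

Both lower estimates use a real-rooted minorant. Let $R$ be admissible. Its positive roots have even multiplicity, and its nonreal roots form conjugate pairs. Take one modulus $\rho_l$ from each such pair of roots, and put

$$P(\lambda)=\prod_l(1-\lambda/\rho_l),\qquad 1/x_0=\sum_l1/\rho_l=-P'(0).$$

For $\lambda\ge0$ we have $|1-\lambda/z|\ge|1-\lambda/|z||$, and negative roots give factors that are at least one. Therefore

$$R(\lambda)\ge P(\lambda)^2\ge1-2\lambda/x_0\qquad(\lambda\ge0).\tag{17}$$

### E.1 THE HARMONIC LAW

**Lemma 6.** *Fix $a>0$. For the harmonic law, large $k$, and $k^a\le n\le k^{1-a}$,*

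$$\Lambda_n(q)=1-\frac{\log n}{H_k}+O_a(1/H_k).$$

*Proof.* We have $\gamma(q)\asymp1/H_k$ and $D\asymp_aH_k$. The right side equals $q_\le(1/(nD))+O_a(1/H_k)$.

*Upper bound.* Let $d=\lfloor(\log n)/8\rfloor$. With $U_{d-1}$ the Chebyshev polynomial of the second kind, put

$$R_0(\lambda)=d^{-2}\,U_{d-1}\Big(\sqrt{1-\lambda/(4d)}\Big)^2 .$$

This polynomial is admissible. It has degree $d-1$, only positive roots, and $|R_0'(0)|\le d$.

For $\lambda=4d\sin^2\theta$, we have $R_0=(\sin d\theta)^2/(d\sin\theta)^2\le\min\{1,4/(d\lambda)\}$. For $\lambda>4d$, we have $R_0\le(\lambda/d)^{d-1}$. Thus

$$R_0(\lambda)e^{-\lambda/2}\le\min\{1,C/(D\lambda)\}.\tag{18}$$

The coefficients of $R_0$ alternate in sign, so $\sum_j|r_j|j!\le R_0(-4d)\le6^d\le n^{1/4}$. Since $\tau_j\le2j!/\sqrt n$,

$$\Lambda_n\le q_\le(1/(nD))+C\gamma(q)+2n^{-1/4}.$$

*Lower bound.* Take $P$ from (17), and write $P=R_0+\lambda Q$ with $\deg Q<D$. Put $g=Q^2\lambda e^{-\lambda}$ and $I=\int_0^\infty g\,d\lambda$.

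Expand $Q$ in the orthonormal Laguerre polynomials $L_j^{(1)}/\sqrt{j+1}$. We use their three-term recurrence, the identity $(L_j^{(1)})'=-L_{j-1}^{(2)}$, and the bound $|L_j^{(\alpha)}(\lambda)|\le\binom{j+\alpha}{j}e^{\lambda/2}$ for $\alpha=1,2$ and $\lambda\ge0$ (Szegő, 1975). They give

$$Q^2e^{-\lambda}\le D^2I,\qquad Q'^2e^{-\lambda}\le D^4I,\qquad\int_0^\infty\lambda g\,d\lambda\le4DI .$$

So the interval $[1/D,16D]$ carries at least $I/4$ of the integral of $g$. Also $|g'|\lesssim D^4I$ on $[0,17D]$.

The points $\lambda_i=n/(iH_k)$ cover this interval with mesh $n^{-1+o(1)}$, and $\lambda_i-\lambda_{i+1}\le\lambda_i/i$. Comparing the sum with the integral gives

$$\sum_{\lambda_i\ge1/D}q_ie^{-\lambda_i}\lambda_i^2Q(\lambda_i)^2=\frac1{H_k}\sum_{\lambda_i\ge1/D}\frac{\lambda_i}{i}\,g(\lambda_i)\ge\frac I{5H_k}.$$

Since $P^2\ge\lambda^2Q^2/2-R_0^2$, (18) shows that these atoms contribute at least $(I/10-C)/H_k$ to (1).

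Next, $1/x_0\le|R_0'(0)|+|Q(0)|\le D(1+\sqrt I)$. By (17), the atoms with $\lambda_i<1/(D(1+\sqrt I))$ contribute at least

$$q_\le(1/(nD))-C\big(1+\log(1+\sqrt I)\big)/H_k .$$

The function $I/10-C\log(1+\sqrt I)$ is bounded below. Adding the two contributions finishes the proof. ∎

*Proof of Corollary 1(a).* Apply Theorem 1 and Lemma 6 with $n$ a small constant multiple of $k^{1-\varepsilon}$, and then with $n$ a large one. ∎

### E.2 GEOMETRIC PROGRESSIONS

**Lemma 7.** *Fix $a,h>0$. Let $n\to\infty$, let $q$ vary with $n$, and put $\ell=\sqrt{\log n}$.*

*(a) Suppose $a<\sqrt{h/2}$ and the positive $q_i$ lie in a geometric progression of ratio $e^h$. Then*

$$\Lambda_n(q)\le q_\le(e^{-a\ell}/n)+e^{-\Omega(\ell)}.$$

*(b) Suppose $a>\sqrt{h/2}$. Let $(c_s)_{s\in\mathbb Z}$ be an arithmetic progression of spacing $h$, which may vary with $n$. Suppose the windows $\{\lambda:|\log\lambda-c_s|\le h/4\}$ have $\mu_q$-mass at least $e^{-o(\ell)}$, uniformly over $|c_s|\le a\ell$. Then*

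$$\Lambda_n(q)\ge q_\le(e^{-a\ell}/n)-e^{-\Omega(\ell)}.$$

*Proof.* Constants in this proof may depend on $a$ and $h$.

(a) Let $R=\prod_\rho(1-\lambda/\rho)^2$, where $\rho$ runs over the members of the progression, scaled by $n$, that lie in $[e^{-a\ell},\ell^4]$. Its degree is $O(\ell)$, which is below $D$.

Below this interval, $R\le1$. Inside it, $R$ vanishes at every atom. Above it, $R(\lambda)\le(\lambda e^{a\ell})^{O(\ell)}\le e^{\lambda/2}$. Finally,

$$\sum_j|r_j|=R(-1)=\exp\big(a^2\ell^2/h+O(\ell)\big),$$

and $\tau_j\le n^{-1/2+o(1)}$ for $j=O(\ell)$. The second term of (1) is at most $n^{a^2/h-1/2+o(1)}$.

(b) Choose a small $\delta>0$ with $(a-2\delta)^2-4\delta^2>h/2$. Let $R$ attain (1), and take $P$ and $x_0$ from (17). If $x_0\ge e^{-(a-\delta)\ell}$, then $Re^{-\lambda}\ge1-3e^{-\delta\ell}$ on $[0,e^{-a\ell}]$, and we are done. Assume that $x_0$ is smaller.

Some window lies in $[1,e^{2h}]$. Hence $j!\pi_j\ge e^{-o(\ell)}$ and $\tau_j\ge n^{-1/2-o(1)}$, uniformly in $j$. Since $\Lambda_n\le2$, we get $\sum_j|r_j|\le n^{1/2+o(1)}$. Jensen's formula on the unit circle gives

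$$2\sum_l\log^+(1/\rho_l)\le\big(\tfrac12+o(1)\big)\ell^2 .\tag{19}$$

In particular, only $O(\ell)$ of the $\rho_l$ lie below $e^{-\delta\ell}$.

Consider the indices $s$ with $-(a-2\delta)\ell\le c_s\le-2\delta\ell$. Since $\Lambda_n\le2$, window $s$ contains a point $y_s$ with $P(y_s)^2\le e^{o(\ell)}$. On the other hand, $P(-y_s)\ge y_s/x_0\ge e^{\delta\ell-h}$. Thus

$$\sum_l\log\left|\frac{\rho_l+y_s}{\rho_l-y_s}\right|\ge\frac{\delta\ell}2 .\tag{20}$$

Call $s$ *empty* if no $\log\rho_l$ lies in $[c_s-h/2,c_s+h/2)$. For empty $s$, the $l$-th term of (20) is $O(e^{-|\log\rho_l-c_s|})$. Sum (20) over the empty indices. The roots below $e^{-\delta\ell}$ contribute $O(\ell)$, and the others contribute $O(De^{-\delta\ell})$. So only $O(1)$ indices are empty.

Each nonempty index supplies a different root. Therefore

$$2\sum_l\log^+(1/\rho_l)\ge\frac{(a-2\delta)^2-4\delta^2}{h}\,\ell^2-O(\ell),$$

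which contradicts (19). ∎

*Proof of Corollary 1(b).* The staircase has $m$ levels of mass $1/m$, in a progression with $h=\log2$. So $\gamma(q)\le2/m$. Fix a real $y$, and let $\log n=(1-\varepsilon)\log k-y\sqrt{\log k}+o(1)$. Both parts of Lemma 7 apply, with windows centered at the levels. For fixed $a$,

$$q_\le(e^{-a\ell}/n)=\varepsilon+\frac{y-a\sqrt{1-\varepsilon}+o(1)}{\sqrt{\log k}} .$$

All error terms in Lemma 7 and Theorem 1 are $o(1/\sqrt{\log k})$. Take $a$ close to $\sqrt{h/2}$. Then $N^\circ\gtrsim n$ if $y>\sqrt{(1-\varepsilon)h/2}$, and $N^\circ\lesssim n$ if $y<\sqrt{(1-\varepsilon)h/2}$. ∎

*Proof of Corollary 2.* Let $q=\xi^{\otimes m}$. Fix a real $y$, and let $\log n=mH+y\sqrt m+o(1)$. The central limit theorem gives $\gamma(q)\to0$ and, for every real $a$,

$$q_\le(e^{-a\ell}/n)\to1-\Phi\Big(\frac{y+a\sqrt H}{\sqrt V}\Big).$$

Suppose $h>0$. By the lattice local limit theorem (Gnedenko & Kolmogorov, 1954), each lattice value of $-\log q(X)$ within $O(\sqrt m)$ of $mH$ has probability $\Theta(m^{-1/2})$. So both parts of Lemma 7 apply.

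Suppose $h=0$. By the nonlattice local limit theorem (Stone, 1965), the same estimate holds for every interval of fixed positive length in that range. So Lemma 7(b) applies with arbitrarily small spacing. In the other direction, $R=1$ gives $\Lambda_n\le q_\le(e^{a\ell}/n)+o(1)$ for every $a>0$.

In both cases,

$$\Lambda_n(q)\to1-\Phi\Big(\frac{y+\sqrt{hH/2}}{\sqrt V}\Big).$$

Apply Theorem 1 with $y$ on either side of $\sqrt V\,\Phi^{-1}(1-\varepsilon)-\sqrt{hH/2}$. ∎
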